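\documentclass[envcountsame]{llncs}
\usepackage{amsfonts,amsmath}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\M}[2]{\mathbb{M}_{#1}\left[#2\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[#1\right]}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\ER}{\mathcal{E}}
\newcommand{\vmax}{V_{\max}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Which Lower Bounds on Revenue\\ Can a Sample Attain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Posting an independent sample of the highest valuation $\vmax$ as the price earns at least $\frac1e$ of the geometric expectation of $\vmax$, and a seller who knows the distribution cannot guarantee a larger fraction. We ask which other means have this property. For $p<1$, a seller who knows the distribution can guarantee exactly a $(1-p)^{1/p}$ fraction of the power mean $\E{\vmax^p}^{1/p}$. For one item and arbitrarily correlated buyers, we show that a posted price computed from $m$ independent samples of $\vmax$ attains this constant if and only if $1-m\le p\le\frac12$. In particular, one randomly marked-up sample earns at least $\frac14\E{\sqrt{\vmax}}^2$.

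For $\frac12<p<1$, no price computed from a fixed number of samples guarantees any positive fraction. If values lie in $[1,H]$, we determine the best fraction up to factors depending only on $p$. Finally, we characterize the smooth increasing functions $\phi$ for which a price computed from one sample guarantees as much as knowing $\E{\phi(\vmax)}$.
\end{abstract}

\section{Introduction}

A seller has one item and $n$ buyers, whose values $V_1,\dots,V_n$ come from an arbitrary joint distribution. She posts one price, so her revenue depends only on $\vmax=\max_iV_i$. She does not know the distribution, but she has a few independent samples of $\vmax$. What revenue can she guarantee? Can it be as much as she could guarantee by knowing the distribution?

Tamuz~\cite{T13} and Sivan, Syrgkanis and Tamuz~\cite{SST12} give one case in which it can. The best price earns at least $\frac1e$ of the geometric expectation $\geo{\vmax}=\exp\E{\log\vmax}$, and this constant is tight. Yet a price drawn from the distribution of $\vmax$ satisfies the same bound. The geometric expectation is the case $p=0$ of the power means $\M{p}{\vmax}=\E{\vmax^p}^{1/p}$. For every $p<1$, the best price earns at least a fraction
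\[
c_p=(1-p)^{1/p}\qquad(c_0=1/e)
\]
of $\M{p}{\vmax}$, and this too is tight. We determine when samples suffice to attain it.

\paragraph{The optimal fraction of a power mean.}
We show that a price computed from $m$ samples can guarantee $c_p\M{p}{\vmax}$ exactly when $1-m\le p\le\frac12$. The pricing rule depends on $p$ but not on the distribution. For $p=\frac12$, it multiplies one sample by $\max\{1,1/(4U^2)\}$, where $U$ is uniform on $(0,1)$, and earns at least
\[
\tfrac14\,\E{\sqrt{\vmax}}^2 ,
\]
with equality for every atomless distribution. This bound is always at least $\frac14\geo{\vmax}$, and it can exceed the geometric bound by an unbounded factor.

The change at $p=\frac12$ is abrupt. Up to that exponent, one sample gives the optimal constant for every $p\ge0$. Beyond it, no fixed number of samples gives a posted price any positive constant. For fixed $\frac12<p<1$ and values in $[1,H]$, the best fraction is of order $\min\{1,m^{1/p-1}(\log H)^{1/p-2}\}$.

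\paragraph{Why the exponents from $0$ to $\frac12$?}
The two ends of the range for one sample have different causes.
\begin{enumerate}
\item Against an equal revenue distribution, an optimal rule can never price below its sample. Negative exponents call for lower prices than this allows.
\item A very high value of probability $\epsilon$ contributes in proportion to $\epsilon^{1/p}$ to the power mean. To collect it, the seller must either guess its size, or see it both in the sample and in the market. The latter has probability $\epsilon^2$.
\end{enumerate}

\paragraph{Other moments.}
Both obstructions have exact counterparts for a general moment $\E{\phi(\vmax)}$. Let $\phi$ be twice continuously differentiable with $\phi'>0$, and suppose that $T(x)=\int_x^\infty\phi'(t)\,dt/t$ is finite. We show that a price computed from one sample attains the best guarantee in terms of this moment if and only if $xT(x)$ is nondecreasing and $T(x)^{-2}$ is convex. The rule is then unique up to a null set of samples. In particular, posting the sample is essentially the only one-sample rule with the guarantee of~\cite{SST12}.

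\paragraph{Second price auction with a second market.}
For $0\le p\le\frac12$, an independent copy of the market can replace the sample. A second price auction with marked-up reserves then earns at least $2c_p\M{p}{\vmax}$. This extends the bound $\frac2e\geo{\vmax}$ of~\cite{SST12}, and the constant is optimal.

\subsubsection{Related Work.}
The case $p=0$ is due to~\cite{T13,SST12}, and our proof for $p<0$ builds on their use of Jensen's inequality. The constant $c_p$ for a known distribution is Kolmogorov's classical inequality between weak $L^1$ and $L^p$ (see~\cite{G14}), together with its analogue for $p\le0$. Carrasco et al.~\cite{CFKMMM18} study a seller who knows moments of the distribution. Our seller knows none.

Pricing from one sample was introduced by Dhangwatnotai, Roughgarden and Yan~\cite{DRY15}, and developed in~\cite{HMR18,FILS15,ABB22}. These works compare with the optimal revenue, which requires an assumption such as regularity. Feng and Jin~\cite{FJ24} weaken that assumption and use a sample of $\vmax$. Kleer, van Leeuwaarden and Noordenbos~\cite{KLN26} compare with the mean value under $\lambda$-regularity. We make no assumption on the shape of the distribution, and use a weaker benchmark. Tang, Tao and Wang~\cite{TTW26} implement prices based on statistics, including $L^\eta$ norms, with one hidden sample, provided that the buyer knows the distribution. Such mechanisms are not posted prices, and our negative results do not cover them.

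Random markups are a known device. Fu et al.~\cite{FILS15} and Hartline, Johnsen and Li~\cite{HJL20} use them for regular distributions. Prior-free auctions use heavy-tailed random prices to make the payment grow with the highest bid~\cite{LTY06}, and we do not claim the payment formula~\eqref{eq:markup} below as new. Our contribution is the sharp revenue bounds and the exact range in which they hold.

\section{Definitions and Main Theorem}\label{sec:main}

Write $V=\vmax\ge0$, and let $F$ be its distribution. A price $x$ earns $r_F(x)=x\,\P{V\ge x}$. We allow the price $\infty$, which earns nothing. Let $v$ be the nonincreasing quantile function of $F$, so that $v(U)\sim F$ for $U$ uniform on $(0,1)$. The \emph{equal revenue distribution} $\ER_b$ is the law of $b/U$. Under it, a finite price $x$ earns $\min\{x,b\}$.

\begin{definition}
For $p<1$, let $\M{p}{V}=\E{V^p}^{1/p}$ if $p\ne0$, and $\M{0}{V}=\geo{V}$. For $p\le0$ we assume $V>0$, and for $p=0$ we assume that $\E{\log V}$ is defined, though possibly infinite.
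\end{definition}

The $p$-th power mean of $\ER_b$ is $b/c_p$. If $b=\sup_xr_F(x)$ is positive and finite, then $\ER_b$ stochastically dominates $F$. Hence $\sup_xr_F(x)\ge c_p\M{p}{V}$. A single buyer with distribution $\ER_b$ shows that no mechanism guarantees a larger fraction~\cite{M81}.

\begin{definition}
An \emph{$m$-sample rule} $\pi$ maps $S_1,\dots,S_m$ to a random price $P$. Its revenue is $\Rev_\pi(F)=\E{r_F(P)}$, where the $S_i$ are drawn independently from $F$. Let $\gamma_m(p)$ be the supremum of all $c$ for which some $m$-sample rule satisfies $\Rev_\pi(F)\ge c\,\M{p}{V}$ for all $F$.
\end{definition}

Thus $\gamma_m(p)\le c_p$. The next example shows what is gained by moving from $p=0$ to $p=\frac12$, and why new rules are needed to do so.

\begin{example}
Let $v(q)=\min\{q^{-2},e^{2\ell}\}$, with $\ell$ large. Then $\geo{V}\le e^2$ and $\E{\sqrt V}=1+\ell$. The geometric bound promises at most $e$, whereas $c_{1/2}\M{1/2}{V}=(1+\ell)^2/4$. Consider any rule that never prices above its highest sample, such as empirical revenue maximization. It earns at most
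\[
\sum_{i=1}^m\E{\min\{V,S_i\}}=2m\int_0^1q\,v(q)\,dq=m(1+2\ell).
\]
So no such rule guarantees a positive fraction of $\M{1/2}{V}$.
\end{example}

For $0<\beta\le1$, let $Z_\beta\ge1$ be a random markup with $\P{Z_\beta>z}=(1-\beta)z^{-\beta}$ for $z\ge1$. It equals $1$ with probability $\beta$. Direct integration gives
\begin{equation}\label{eq:markup}
\E{Z_\beta s\,\mathbf 1\{Z_\beta s\le w\}}=\beta s^\beta w^{1-\beta}\qquad(0\le s\le w).
\end{equation}
Given $p\le\frac12$, put
\[
\alpha=1-p,\qquad k=\lceil\alpha\rceil,\qquad \beta=\alpha-k+1\in(0,1].
\]
The rule $\pi_p$ uses $k$ samples and posts
\[
P=\min\{Z_\beta S_1,\,S_2,\dots,S_k\},
\]
where $Z_\beta$ is independent of the samples. For $0\le p\le\frac12$, this is one sample marked up by $Z_{1-p}$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $m\ge1$ and $p<1$.
\begin{enumerate}
\item[(a)] If $1-m\le p\le\frac12$, then $\gamma_m(p)=c_p$. The rule $\pi_p$ earns at least $c_p\M{p}{V}$ for every $F$.
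\item[(b)] If $p<1-m$, then $c_{1-m}\le\gamma_m(p)<c_p$.
\item[(c)] If $p>\frac12$, then $\gamma_m(p)=0$.
\end{enumerate}
\end{theorem}

Part (c) follows by letting $H\to\infty$ in Theorem~\ref{thm:range} below. We prove the other two parts here.

\begin{proof}[of part (a)]
The condition $p\ge1-m$ says that $k\le m$. We first show that
\begin{equation}\label{eq:basic}
\Rev_{\pi_p}(F)\ \ge\ \alpha\int_0^1v(q)^\beta\int_0^qt^{k-1}v(t)^{1-\beta}\,dt\,dq+(k-1)\int_0^1q^kv(q)\,dq .
\end{equation}
Let $S=S_1$, $Z=Z_\beta$ and $W=\min\{V,S_2,\dots,S_k\}$. If $ZS\le W$, the item sells at price $ZS$. If $ZS>W$ and one of $S_2,\dots,S_k$ equals $W$, it sells at price $W$. By symmetry, given $Z$, $S$ and $W$, one of $S_2,\dots,S_k$ equals $W$ with probability at least $\frac{k-1}k$. By~\eqref{eq:markup}, the expected revenue given $S$ and $W$ is therefore at least
\[
\Big(\beta+\frac{k-1}k(1-\beta)\Big)S^\beta W^{1-\beta}=\frac\alpha kS^\beta W^{1-\beta}\qquad\text{if }S\le W,
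\]
and at least $\frac{k-1}kW$ if $S\ge W$. Now write $S=v(Q)$ and $W=v(Q')$, where $Q$ is uniform and $Q'$ is independent with density $kt^{k-1}$. Using the first bound when $Q'\le Q$, and the second otherwise, gives~\eqref{eq:basic}. If $k=1$ and $F$ is atomless, then~\eqref{eq:basic} is an equality.

\emph{The case $0<p\le\frac12$.} Here $k=1$ and $\beta=\alpha$. The right side of~\eqref{eq:basic} is monotone in $v$, so by truncation we may assume that $v$ is bounded. Let $A(q)=\int_0^qv(t)^p\,dt$ and $\theta=\alpha/p\ge1$. Then $v^\alpha=(A')^\theta$ almost everywhere. By Jensen's inequality, the right side of~\eqref{eq:basic} is
\[
\alpha\int_0^1\big(A^{1/\theta}A'\big)^\theta dq\ \ge\ \alpha\Big(\int_0^1A^{1/\theta}A'\,dq\Big)^\theta=\alpha\Big(\frac{\theta}{\theta+1}\Big)^\theta A(1)^{\theta+1}.
\]
Since $\theta+1=1/p$ and $\theta/(\theta+1)=\alpha$, this equals $c_p\M{p}{V}$. For $p=\frac12$ we have $\theta=1$, and Jensen's inequality is an equality.

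\emph{The case $p=0$.} The right side of~\eqref{eq:basic} is $\int_0^1q\,v(q)\,dq$. As in~\cite{SST12}, this is at least $\exp\int_0^1\log(q\,v(q))\,dq=\frac1e\geo{V}$.

\emph{The case $p<0$.} Let $R(q)=q\,v(q)$. The right side of~\eqref{eq:basic} equals
\[
\int R(q)^\beta R(t)^{1-\beta}\,d\nu(q,t),
\]
where the measure $\nu$ has two parts. The first has density $\alpha q^{-\beta}t^{\alpha-1}$ on $\{0<t<q<1\}$. The second lies on the diagonal $t=q$ and has density $(k-1)q^{k-1}$. Their masses are $\frac1k$ and $\frac{k-1}k$, so $\nu$ is a probability measure. The mixture of its $q$-marginal and $t$-marginal, with weights $\beta$ and $1-\beta$, has density
\[
\beta q^{k-1}+\alpha q^{\alpha-1}(1-q^{1-\beta})+(k-1)q^{k-1}=\alpha q^{\alpha-1}.
\]
We may assume that the revenue is finite. The function $x^p$ is decreasing and convex. By Jensen's inequality and then the weighted AM--GM inequality,
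\begin{align*}
\Rev_{\pi_p}(F)^p&\le\int\big(\beta R(q)^p+(1-\beta)R(t)^p\big)\,d\nu\\
&=\alpha\int_0^1R(q)^pq^{\alpha-1}\,dq=\alpha\,\E{V^p}.
\end{align*}
Raising both sides to the negative power $1/p$ completes the proof. \qed
\end{proof}

Our negative results use small perturbations of $\ER_b$. At $\ER_b$ all prices above $b$ are equally good. To first order, then, a rule gains nothing by reacting to the perturbation. For a given rule, let $\mu_b$ denote the law of its price when the samples come from $\ER_b$.

\begin{lemma}\label{lem:perturb}
Let $\psi$ be smooth with compact support in $(b,\infty)$. For small $|\eta|$, the formula $\P{V\ge x}=(\min\{x,b\}+\eta\psi(x))/x$ defines a distribution $F_\eta$ on $[b,\infty)$. Every $m$-sample rule $\pi$ satisfies
\[
\Rev_\pi(F_\eta)\le b+\eta\int\psi\,d\mu_b+C\eta^2,
\]
where $C$ depends only on $b$, $m$ and $\psi$. If $\phi$ is continuously differentiable and integrable under $\ER_b$, then passing from $\ER_b$ to $F_\eta$ adds $\eta\int\phi'(x)\psi(x)\,dx/x$ to $\E{\phi(V)}$.
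\end{lemma}

\begin{proof}
The density of $F_\eta$ on $(b,\infty)$ is $b/x^2-\eta(\psi(x)/x)'$. It is positive for small $|\eta|$, and $F_\eta$ is within $O(|\eta|)$ of $\ER_b$ in total variation. Hence the law of the price under $F_\eta$ is within $O(m|\eta|)$ of $\mu_b$, uniformly over rules. Integrating $r_{F_\eta}\le b+\eta\psi$ against that law gives the inequality. The last claim is an integration by parts. \qed
\end{proof}

\begin{proof}[of part (b)]
The lower bound follows from part (a) and $\M{p}{V}\le\M{1-m}{V}$.

For the upper bound, let $\alpha=1-p>m$. Choose $b>2$ with $b^{-m}>2^{-\alpha}$. Since $\int_1^2\alpha x^{-\alpha-1}dx=1-2^{-\alpha}$, there is a smooth $\psi$ with compact support in $(1,2)$ such that $0\le\psi\le1$ and
\[
J:=\int\psi(x)\,\alpha x^{-\alpha-1}\,dx>1-b^{-m}.
\]
Suppose that $\pi$ guarantees $(1-\delta)c_p\M{p}{V}$, where $0\le\delta\le1$. Under $\ER_b$ this says that
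\[
(1-\delta)b\le\Rev_\pi(\ER_b)\le b-(b-2)\mu_b([0,2]).
\]
Under $\ER_1$, all samples exceed $b$ with probability $b^{-m}$. Given this event, they are independent draws from $\ER_b$. Therefore
\[
\int\psi\,d\mu_1\le\mu_1([0,2])\le1-b^{-m}+\frac{\delta b}{b-2}.
\]
Now perturb $\ER_1$ by $\psi$, with $\eta>0$. Under $F_\eta$ we have $c_p\M{p}{V}=(1+p\eta J)^{1/p}\ge1+\eta J$. By Lemma~\ref{lem:perturb},
\[
(1-\delta)(1+\eta J)\le1+\eta(1-b^{-m})+\frac{\eta\delta b}{b-2}+C\eta^2 .
\]
Fix a small $\eta$ with $C\eta<J-(1-b^{-m})$. The inequality then bounds $\delta$ below by a positive number that does not depend on $\pi$. \qed
\end{proof}

\section{Other Moments}\label{sec:moments}

Let $\phi:(0,\infty)\to\mathbb R$ be twice continuously differentiable with $\phi'>0$, and assume that
\[
T(x)=\int_x^\infty\frac{\phi'(t)}{t}\,dt
\]
is finite. In this section $F$ ranges over the distributions on $(0,\infty)$ for which $\phi(V)$ is integrable. The $\phi$-moment of $\ER_b$ is
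\[
\Phi(b)=\phi(b)+bT(b),\qquad\text{and}\qquad\Phi'=T .
\]
By monotone convergence, $\Phi$ has the same range as $\phi$. Let $\Psi=\Phi^{-1}$ and define
\[
\Gamma_\phi(F)=\Psi\big(\E{\phi(V)}\big).
\]

This is the best revenue guarantee in terms of the moment. Indeed, let $b=\Gamma_\phi(F)$. The distribution $\ER_b$ has the same moment as $F$ and allows no more than $b$. Conversely, a seller who knows the moment can draw a price with density $\phi'(x)/(xT(b))$ on $(b,\infty)$. This earns $\E{(\phi(V)-\phi(b))^+}/T(b)\ge b$.

\begin{theorem}\label{thm:moments}
Some one-sample rule satisfies $\Rev_\pi(F)\ge\Gamma_\phi(F)$ for all $F$ if and only if
\begin{enumerate}
\item[(i)] $xT(x)$ is nondecreasing, and
\item[(ii)] $T(x)^{-2}$ is convex.
\end{enumerate}
In that case the rule is unique for Lebesgue-almost every sample $s$. It posts a price $P\ge s$ with
\begin{equation}\label{eq:rule}
\P{P>x}=a(s)\,\frac{T(x)}{T(s)}\quad(x\ge s),\qquad\text{where }a(s)=\frac{T(s)+sT'(s)}{T(s)} .
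\end{equation}
\end{theorem}

For $\phi(x)=x^p/p$, or $\phi=\log$ when $p=0$, we have $T(x)=x^{p-1}/(1-p)$. Condition (i) becomes $p\ge0$, condition (ii) becomes $p\le\frac12$, and~\eqref{eq:rule} is $\pi_p$. Another function that qualifies is given by $T(x)=(x+x^2)^{-1/2}$, for which $\phi$ grows like a square root near zero and like a logarithm at infinity. The function $\log(1+x)$ satisfies (i) but not (ii).

\begin{proof}
Since $T'<0$, we have $a<1$. So~\eqref{eq:rule} defines a rule exactly when (i) holds. We first derive a formula for its revenue, then prove sufficiency, and then prove necessity in two steps.

\emph{A formula for the revenue.} Given the sample $s$, a buyer with value $w\ge s$ pays in expectation
\[
(1-a(s))s+a(s)\frac{\phi(w)-\phi(s)}{T(s)}=\ell_s(\phi(w)),
\]
where $\ell_s(y)=s+a(s)(y-\Phi(s))/T(s)$. Let
\[
y(q)=\frac1q\int_0^q\phi(v(t))\,dt\ \ge\ \phi(v(q)).
\]
Since $\ell_s$ is affine, the rule earns at least $\int_0^1q\,\ell_{v(q)}(y(q))\,dq$, with equality for atomless $F$. On the other hand, for almost every $q$,
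\[
\frac{d}{dq}\Big(q^2\Psi(y(q))\Big)=q\,h_{v(q)}(y(q)),\quad\text{where }h_s(y)=2\Psi(y)-\Psi'(y)\big(y-\phi(s)\big).
\]
Also $\Psi(y(1))=\Gamma_\phi(F)$. Hence, whenever $q^2\Psi(y(q))\to0$ as $q\to0$,
\begin{equation}\label{eq:gap}
\Rev_\pi(F)-\Gamma_\phi(F)\ \ge\ \int_0^1q\,\big(\ell_{v(q)}-h_{v(q)}\big)(y(q))\,dq ,
\end{equation}
again with equality for atomless $F$.

At the point $\Phi(s)$, the derivatives of $\Psi$ are
\[
\Psi'=\frac1{T(s)},\qquad\Psi''=-\frac{T'(s)}{T(s)^3},\qquad\Psi'''=\frac{(T^{-2})''(s)}{2T(s)} .
\]
Using $\Phi(s)-\phi(s)=sT(s)$, we get $h_s(\Phi(s))=s$ and $h_s'(\Phi(s))=a(s)/T(s)$. So $\ell_s$ is the tangent to $h_s$ at $\Phi(s)$. Moreover,
\begin{equation}\label{eq:concave}
h_s''(y)=-\Psi'''(y)\big(y-\phi(s)\big),
\end{equation}
and (ii) is equivalent to $\Psi'''\ge0$.

\emph{Sufficiency.} Assume (i) and (ii). By~\eqref{eq:concave}, $h_s$ is concave on $\{y\ge\phi(s)\}$, so the integrand in~\eqref{eq:gap} is nonnegative. If $V$ is bounded then so is $\Psi(y(q))$, and the claim follows. In general, let $F^N$ be $F$ conditioned on $V\le N$. Counting revenue only when both the sample and the value are at most $N$ gives
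\[
\Rev_\pi(F)\ge\P{V\le N}^2\,\Rev_\pi(F^N)\ge\P{V\le N}^2\,\Gamma_\phi(F^N).
\]
The right side tends to $\Gamma_\phi(F)$ as $N\to\infty$.

\emph{Uniqueness and necessity of (i).} Let $\pi$ be any rule with the guarantee. Fix $b>0$, and let $\psi$ and $F_\eta$ be as in Lemma~\ref{lem:perturb}. Then
\[
\Gamma_\phi(F_\eta)=b+\frac{\eta}{T(b)}\int\psi(x)\frac{\phi'(x)}x\,dx+O(\eta^2).
\]
Comparing this with Lemma~\ref{lem:perturb} for both signs of $\eta$ shows that
\[
\int\psi\,d\mu_b=\int\psi(x)\frac{\phi'(x)}{xT(b)}\,dx\qquad\text{for every such }\psi .
\]
The density on the right has total mass one on $(b,\infty)$, so it describes all of $\mu_b$. In particular $b<P<\infty$ almost surely under $\ER_b$. Letting $b$ range over the positive rationals shows that, for almost every sample $s$, we have $s\le P<\infty$ almost surely. Also, for $b\le x$,
\[
\int_b^\infty\P{P>x\mid S_1=s}\frac{ds}{s^2}=\frac{\mu_b((x,\infty))}{b}=\frac{T(x)}{bT(b)} .
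\]
Differentiating in $b$ gives $\P{P>x\mid S_1=s}=a(s)T(x)/T(s)$ for almost every $s<x$. Taking rational $x$ and using right continuity, we obtain~\eqref{eq:rule} for almost every $s$. Hence $a\ge0$ almost everywhere, and by continuity everywhere. This is (i).

\emph{Necessity of (ii).} Suppose that $\Psi'''<0$ on an open interval $I$ containing $\Phi(s_0)$. Put $b=s_0/2$. Let $\zeta\not\equiv0$ be smooth and supported in a small neighborhood of $q=\frac12$. Define $v$ by
\[
\phi(v(q))=\phi(b/q)+\eta\,(q\zeta(q))' .
\]
For small $\eta>0$ we have $v'<0$, so $v$ is the quantile function of a distribution $F$ with a density. For this distribution $y(q)=\Phi(b/q)+\eta\zeta(q)$, and $q^2\Psi(y(q))=bq$ near zero. The rule agrees with~\eqref{eq:rule} almost everywhere, so~\eqref{eq:gap} holds with equality.

Off the support of $\zeta$ we have $y(q)=\Phi(v(q))$, and the integrand vanishes. On the support, both $y(q)$ and $\Phi(v(q))$ lie in $I$, provided that the support and $\eta$ are small enough. Both also exceed $\phi(v(q))$. By~\eqref{eq:concave}, $h_{v(q)}$ is strictly convex between them. So the integrand is negative wherever they differ.

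They do differ at a point where $q\zeta(q)$ has a nonzero extremum, because there $v(q)=b/q$ and $\zeta(q)\ne0$. By continuity they differ on an interval. Thus $\Rev_\pi(F)<\Gamma_\phi(F)$, a contradiction. \qed
\end{proof}

\section{Exponents above One Half}\label{sec:range}

Define $\gamma_m(p,H)$ like $\gamma_m(p)$, but with $F$ restricted to distributions on $[1,H]$. The rule may depend on $H$.

\begin{theorem}\label{thm:range}
Fix $\frac12<p<1$. For all $m\ge1$ and $H\ge e$, with $L=\log H$,
\[
\gamma_m(p,H)=\Theta\Big(\min\big\{1,\ m^{1/p-1}L^{1/p-2}\big\}\Big),
\]
where the implied constants depend only on $p$.
\end{theorem}

A constant fraction of $\M{p}{V}$ therefore takes $\Theta\big((\log H)^{(2p-1)/(1-p)}\big)$ samples.

\begin{proof}
\emph{Upper bound.} Clearly $\gamma_m(p,H)\le1$. So we may assume that the second term of the minimum is below one, that is, $m<L^{(2p-1)/(1-p)}$.

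Fix a rule, let $P$ be its price when all samples equal $1$, and let $g(h)=\E{P\,\mathbf 1\{P\le h\}}$. Then $\int_0^\infty g(h)h^{-2}dh\le1$. Hence some $h\in[\sqrt H,H]$ has $g(h)\le2h/L$.

Let $V=h$ with probability $\epsilon=1/(mL)$, and $V=1$ otherwise. Some sample equals $h$ with probability at most $m\epsilon$. The revenue is therefore at most
\[
1+\epsilon\big(g(h)+m\epsilon h\big)\le1+\frac{3h}{mL^2}.
\]
Since $\M{p}{V}\ge\epsilon^{1/p}h$, the ratio of revenue to $\M{p}{V}$ is at most
\[
\Big(H^{-1/2}+\frac3{mL^2}\Big)(mL)^{1/p}.
\]
Finally $mL^2\le L^{1/(1-p)}=O(\sqrt H)$, which gives the bound.

\emph{Lower bound.} Choose one of the following three rules uniformly at random. Let $\rho$ be the largest of their revenues, so that the mixture earns at least $\rho/3$.

The first rule is the standard log-uniform price, with distribution function $(1+\log x)/(1+L)$ on $[1,H]$ (see~\cite{H26}). It earns $\E{V}/(1+L)$, so
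\[
\int_0^1v\le2L\rho .
\]

The second rule multiplies the highest sample by $Z_{1/2}$. The quantile of that sample has density $m(1-q)^{m-1}$, which is at least $m/e$ for $q\le1/m$. By~\eqref{eq:markup},
\[
\rho\ge\frac m{2e}\int_0^{1/m}\sqrt{v(q)}\int_0^q\sqrt{v(t)}\,dt\,dq=\frac m{4e}\Big(\int_0^{1/m}\sqrt v\Big)^2 .
\]
H\"older's inequality combines these two bounds:
\begin{equation}\label{eq:top}
\int_0^{1/m}v^p\le\Big(\int_0^{1/m}\sqrt v\Big)^{2-2p}\Big(\int_0^{1/m}v\Big)^{2p-1}=O\big(m^{p-1}L^{2p-1}\rho^p\big).
\end{equation}

The third rule posts the $j$-th highest sample with probability $w_j$ proportional to $j^{-p}$. Then $w_j\ge(1-p)m^{p-1}j^{-p}$. The quantile of the price has density $m\,\E{w_{1+B}}$ at $q$, where $B$ is binomial with parameters $m-1$ and $q$. By Jensen's inequality, for $q\ge1/m$ this density is at least
\[
(1-p)m^p\big(1+(m-1)q\big)^{-p}\ge(1-p)(2q)^{-p}.
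\]
The price $v(q)$ earns at least $q\,v(q)$, so $\int_{1/m}^1q^{1-p}v(q)\,dq=O(\rho)$. By H\"older's inequality,
\begin{equation}\label{eq:bottom}
\int_{1/m}^1v^p\le\Big(\int_{1/m}^1q^{1-p}v(q)\,dq\Big)^p\Big(\int_0^1q^{-p}dq\Big)^{1-p}=O(\rho^p).
\end{equation}
Adding~\eqref{eq:top} and~\eqref{eq:bottom} gives $\E{V^p}=O\big((1+m^{p-1}L^{2p-1})\rho^p\big)$, as required. \qed
\end{proof}

\section{Applications to Approximations in Mechanism Design}

\paragraph{A sampled anonymous reserve.}
The sampled price can serve as the reserve of a second price auction. In that case the welfare guarantee needs no concentration of $\vmax$.

\begin{corollary}
Let $0\le p\le\frac12$, and let $S$ be an independent sample of $\vmax$. For any joint distribution of values, the second price auction with reserve $Z_{1-p}S$ has expected revenue at least $c_p\M{p}{\vmax}$ and expected welfare at least $\frac{1-p}2\E{\vmax}$.
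\end{corollary}

\begin{proof}
The auction sells whenever the posted price would, and at no lower price. This gives the revenue bound. With probability $1-p$ the reserve is $S$ itself. The expected welfare is then $\E{\vmax\mathbf 1\{\vmax\ge S\}}$, which by symmetry is at least $\frac12\E{\max\{\vmax,S\}}\ge\frac12\E{\vmax}$. \qed
\end{proof}

\paragraph{Replicating the market.}
Following~\cite{SST12}, suppose that the seller has no sample, but recruits a second group of $n$ buyers whose value profile is an independent copy of the first. She draws $Z=Z_{1-p}$. Each bidder's reserve is $Z$ times the highest bid in the other group. The highest bidder overall wins if she meets her reserve, and pays the larger of her reserve and the second highest bid. For each $Z$, every bidder faces a threshold that does not depend on her own bid, so the auction is truthful.

\begin{corollary}
For $0\le p\le\frac12$, this auction earns at least $2c_p\M{p}{\vmax}$. No Bayesian incentive compatible and individually rational mechanism for the two groups guarantees a larger constant, even if it knows the distribution.

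For $\frac12<p<1$ and any fixed number of groups, no dominant strategy truthful and ex post individually rational auction that is independent of the distribution guarantees a positive fraction of $\M{p}{\vmax}$.
\end{corollary}

\begin{proof}
Let $s\le w$ be the highest values of the two groups. By~\eqref{eq:markup}, the expected revenue given the values is at least $(1-p)s^{1-p}w^p$. The expectation of this quantity is twice the right side of~\eqref{eq:basic}, which we bounded below by $c_p\M{p}{\vmax}$.

For tightness, take one buyer per group, with distribution $\ER_1$. Their values are independent, so each pays at most $1$ in expectation~\cite{M81}, while $\M{p}{\vmax}=1/c_p$.

For the last claim, take $m+1$ groups of one buyer each, with $m\ge1$. By Myerson's characterization~\cite{M81}, a bidder pays at most what she would pay when facing some random price determined by the other $m$ bids. Choosing a bidder uniformly at random gives an $m$-sample rule that earns at least a $\frac1{m+1}$ fraction of the auction's revenue. Theorem~\ref{thm:main}(c) now applies. A single group is covered by adding a second group that the auction ignores. \qed
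\end{proof}

\end{document}
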